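\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{Proof}{\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}

\title{Bellman Closed Statistics and\\ Neural Network Representation of Return Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning describes the law of the discounted return by finitely many statistics. Those that can be updated without error are called Bellman closed, and a well-known theorem says that, among expectations, only the moments have this property. That theorem allows every real number as a reward. In this paper, we fix the discount factor $\gamma$ and a finite set of rewards, and we find that the answer changes. For the integer rewards between $-N$ and $N$, the moments are the only Bellman closed expectations if and only if $\gamma>1/(N+1)$ and $1/\gamma$ is not a Pisot number. For an arbitrary set of two or more rewards, they are the only ones whenever $\gamma>0.7548\ldots$, and this threshold is sharp. When $1/\gamma$ is a Pisot number and the rewards are rational, tail probabilities and expected shortfalls can be propagated exactly. In that case, return distribution functions are approximated to accuracy $\varepsilon$ by ReLU networks of fixed width and depth $O(\log(1/\varepsilon))$, while categorical and quantile representations may need on the order of $1/\varepsilon$ atoms. Without arithmetic assumptions, even polylogarithmic size is impossible in general, unless ${\rm NP}\subseteq{\rm P/poly}$.
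\end{abstract}

\section{Introduction}

Distributional reinforcement learning studies the whole law of the return $G=\sum_{j\ge0}\gamma^jR_j$, where the $R_j$ are the successive rewards and $0<\gamma<1$ is the discount factor. We refer to \cite{BDM} and to the book \cite{BDR} for an account of the subject. An algorithm can store only finitely many statistics of this law, so it is important to know which statistics dynamic programming can compute exactly. We answer this question for a fixed discount factor and bounded integer rewards, and we draw consequences for neural network representations of the return.

Throughout, $\cR\subset\R$ is a finite set of at least two rewards, and
\begin{equation}\label{basic}
\beta:=1/\gamma,\qquad I:=\Big[\frac{\min\cR}{1-\gamma},\frac{\max\cR}{1-\gamma}\Big],\qquad S_r(z):=r+\gamma z,\quad r\in\cR.
\end{equation}
All returns lie in $I$, and $S_r(I)\subset I$. A Markov reward process (MRP) has a finite state space $\cX$ and probabilities $P(r,x'|x)$ of receiving $r\in\cR$ and moving from $x$ to $x'$. Its distributional Bellman operator acts on families $\eta=(\eta(x))_{x\in\cX}$ of probability measures on $I$ by
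\[
(\cT\eta)(x):=\sum_{r,x'}P(r,x'|x)\,(S_r)_\#\eta(x'),
\]
where $\#$ denotes the push-forward. The laws of the returns form the fixed point of $\cT$.

Let $h_1,\dots,h_K$ be bounded Borel functions on $I$. (Boundedness is needed for their expectations to exist under every law on $I$.) We call this family {\it Bellman closed for $(\gamma,\cR)$} if, for every MRP with this discount factor and with rewards in $\cR$, the array $\big(\int h_k\,d(\cT\eta)(x)\big)_{k,x}$ is a function of the array $\big(\int h_k\,d\eta(x)\big)_{k,x}$. We call it a {\it moment family} if
\[
V:={\rm span}\{1,h_1,\dots,h_K\}
\]
is, modulo Lebesgue null functions, the space of all polynomials of degree at most some integer. Null sets play no role when the $h_k$ are continuous. In general they cannot be avoided, since the indicator of an endpoint of $I$ is always Bellman closed.

The moments are Bellman closed \cite{So}. Rowland et al.\ \cite[Theorem 4.3]{R} proved that there are no other examples if the reward may be any real number. This theorem is a standard reason for working with approximately closed statistics \cite{R,W} or with the moments themselves \cite{X}. An undiscounted counterpart is given in \cite{MGV}. The proof in \cite{R} uses the continuum of rewards to show that $V$ is invariant under all translations, and then applies a theorem of Engert \cite{En}. It therefore leaves open the situation in which many algorithms are run, where there is one discount factor and a finite set of rewards, such as the clipped rewards $\{-1,0,1\}$ of \cite{Mn}. To our knowledge, no classification was known in this situation.

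Recall that a {\it Pisot number} is a real algebraic integer greater than one whose other conjugates all have modulus less than one. The integers $2,3,\dots$ and the golden ratio are examples, and there are infinitely many in $(1,2)$. Our main result is the following.

\begin{theorem}\label{T:main}
Let $\cR=\{-N,\dots,N\}$ with $N\ge1$, and let $0<\gamma<1$. Every Bellman closed family for $(\gamma,\cR)$ is a moment family if and only if $\gamma>1/(N+1)$ and $1/\gamma$ is not a Pisot number.
\end{theorem}

For example, if $\cR=\{-1,0,1\}$ and $\beta$ is the golden ratio, then the linear splines with knots $0,\pm1,\pm\beta$ give a Bellman closed family. For long horizons we can treat all sets of rewards. Let $\beta_*=1.3247\ldots$ be the real root of $\beta^3=\beta+1$.

\begin{theorem}\label{T:long}
If $\gamma>1/\beta_*=0.7548\ldots$, then for every $\cR$ each Bellman closed family for $(\gamma,\cR)$ is a moment family. At $\gamma=1/\beta_*$, this fails for every $\cR\subset\Q$.
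\end{theorem}

Thus, at $\gamma=0.9$ or $\gamma=0.99$, two rewards already force the conclusion of \cite{R}.

In the Pisot case, there are enough closed statistics to give a very short description of the whole return distribution. We allow a finite set of actions $a$, with transition probabilities $P(r,x'|x,a)$, and define
\begin{equation}\label{defF}
F(x,t):=\inf_\pi\ \Prob\nolimits^\pi_x(G\le t),
\end{equation}
where $\pi$ ranges over history dependent policies and $x$ is the initial state. With one action, $F(x,\cdot)$ is the distribution function of the return. With several, it is the optimal threshold probability studied in \cite{Wh}.

\begin{theorem}\label{T:nn}
Let $\beta$ be a Pisot number and let $\cR\subset\Q(\beta)$. For every finite Markov decision process, every state $x$ and every $n\ge1$, there is a ReLU network of width at most $C$ and depth at most $Cn$ whose output $F_n(x,\cdot)$ is a distribution function and satisfies
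\begin{equation}\label{sandwich}
F(x,t-|I|\gamma^n)\le F_n(x,t)\le F(x,t+|I|\gamma^n),\qquad t\in\R.
\end{equation}
In particular, $\|F(x,\cdot)-F_n(x,\cdot)\|_{L_1(\R)}\le2|I|\gamma^n$. The constant $C$ depends only on $\gamma$, $\cR$ and the numbers of states and actions.
\end{theorem}

The $L_1$ distance between distribution functions is the $1$-Wasserstein distance between the corresponding laws.

The arithmetic behind the Pisot case is classical. It goes back to Garsia's work on Bernoulli convolutions \cite{Ga}, and Lalley \cite{La} used it to describe such measures by matrix products. The link between discounted sums and expansions in base $\beta$ also appears in \cite{BHO}. For the converse direction, we rely on a theorem of Feng \cite{Fe} and on a method of Erd\H{o}s and Komornik \cite{EK}. We combine them with a rigidity lemma, proved in \S\ref{SS:windows}, which takes the place of translation invariance. Its closest relative known to us is the result of \cite{TC} that an affine fractal function without the weak separation property is quadratic.

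Section \ref{S:prelim} collects the facts we use, and Section \ref{S:main} proves Theorems \ref{T:main} and \ref{T:long}. The networks are constructed in Section \ref{S:nn}. In Section \ref{S:rel}, we compare them with categorical and quantile representations and show that neither hypothesis of Theorem \ref{T:nn} can simply be removed.

\section{Preliminaries}\label{S:prelim}

\subsection{The operators $h\mapsto h\circ S_r$}

Bellman closedness is an invariance property of the space $V$, as in \cite{R}.

\begin{lemma}\label{L:inv}
A family is Bellman closed for $(\gamma,\cR)$ if and only if $h\circ S_r\in V$ for all $h\in V$ and $r\in\cR$.
\end{lemma}

\begin{Proof}
Sufficiency follows from $\int h\,d(\cT\eta)(x)=\sum_{r,x'}P(r,x'|x)\int h\circ S_r\,d\eta(x')$. Conversely, suppose that $h\in V$ and $h\circ S_r\notin V$. Point evaluations span the dual of any finite dimensional space of functions. Hence there is a finitely supported signed measure which annihilates $V$ but not $h\circ S_r$. It has total mass zero because $1\in V$. Its normalized positive and negative parts are two laws with the same statistics. In the MRP with one state and constant reward $r$, their images under $\cT$ have different statistics.
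\end{Proof}

Replacing each reward $r$ by $ar+b$, with $a>0$, corresponds to the change of variable $z\mapsto az+b/(1-\gamma)$. This preserves closed families, moment families and the size of networks. When convenient, we therefore assume that $\min\cR=0$ and write $I=[0,\ell]$.

\subsection{Pisot numbers and sums of powers}

For a finite set $E\subset\R$, let $Y(\beta,E)$ be the set of all sums $\sum_{i=0}^{n-1}e_i\beta^i$ with $n\ge0$ and $e_i\in E$. The next lemma is standard, see \cite{Ga}.

\begin{lemma}\label{L:pisot}
If $\beta$ is a Pisot number and $E\subset\Q(\beta)$ is finite, then $Y(\beta,E)$ has finitely many points in each bounded interval.
\end{lemma}

\begin{Proof}
After multiplication by a positive integer, $E\subset\Z[\beta]$, so that each $y\in Y(\beta,E)$ is an algebraic integer. For every embedding $\sigma$ of $\Q(\beta)$ into $\mathbb C$ other than the identity, $|\sigma(y)|\le\max_{e\in E}|\sigma(e)|/(1-|\sigma(\beta)|)$. If $y$ itself is bounded, its characteristic polynomial has bounded integer coefficients. There are finitely many such polynomials.
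\end{Proof}

We use two published theorems.
\begin{itemize}
\item {\bf Siegel \cite{Si}.} The smallest Pisot number is $\beta_*$.
\item {\bf Feng \cite{Fe}.} For real $q>1$ and an integer $m\ge1$, the set $Y(q,\{-m,\dots,m\})$ is dense in $\R$ if and only if $q<m+1$ and $q$ is not a Pisot number.
\end{itemize}

The {\it gaps} of a finite subset of $\R$ are the distances between its consecutive points.

\begin{remark}\label{R:gaps}
If positive numbers $c_1,\dots,c_k$ satisfy $c_j\le g+c_1+\dots+c_{j-1}$ for every $j$, then their subset sums have gaps at most $g$.
\end{remark}

\noindent
Indeed, including $c_j$ adds a translate of the previous set of sums, and this translate starts at most $g$ beyond the largest previous sum.

\section{Proof of the classification theorems}\label{S:main}

We first construct the exceptional families. The rest of the section shows that there are none in the remaining cases. The idea is that, after magnification, a function in $V$ has a very fine set of translates in $V$, and that this forces it to be analytic.

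\subsection{Closed families in the Pisot case}

\begin{prop}\label{P:exist}
Let $\beta$ be a Pisot number, $\cR\subset\Q(\beta)$ and $t\in I\cap\Q(\beta)$. There is a finite set $O\subset I$ containing $t$ such that each of the families
\[
\{{\bf 1}_{z\le s}:\ s\in O\}\qquad\text{and}\qquad\{z\}\cup\{(s-z)_+:\ s\in O\}
\]
is Bellman closed for $(\gamma,\cR)$.
\end{prop}

\begin{Proof}
Let $O$ consist of those points of $I$ which are obtained from $t$ by finitely many of the maps $s\mapsto\beta(s-r)$, $r\in\cR$. These points belong to $Y(\beta,\{t\}\cup(-\beta\cR))$, so $O$ is finite by Lemma \ref{L:pisot}. For $s\in O$ and $s':=\beta(s-r)$, we have
\[
{\bf 1}_{S_r(z)\le s}={\bf 1}_{z\le s'},\qquad (s-S_r(z))_+=\gamma(s'-z)_+.
\]
If $s'\in I$, then $s'\in O$. Otherwise, the first function is constant on $I$ and the second is affine on $I$. Now apply Lemma \ref{L:inv}.
\end{Proof}

Once the mean returns are known, the update of the shortfalls in the second family is an affine $\gamma$-contraction. The exact value of $\mathbb E(t-G)_+$ is therefore obtained from a finite linear system.

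\subsection{Functions with many translates in a finite dimensional space}\label{SS:windows}

In this subsection, $I=[0,\ell]$ and $\|\cdot\|$ is the norm of $L_2(I)$. If $g$ is defined on an interval containing $s+I$, we write
\[
g_s(z):=g(z+s),\qquad z\in I.
\]
An {\it exponential polynomial} is a finite sum $\sum_jq_j(z)e^{\omega_jz}$, with polynomials $q_j$ and complex frequencies $\omega_j$.

\begin{lemma}\label{L:window}
For each finite dimensional subspace $V\subset L_2(I)$, there is an $\varepsilon>0$ with the following property. Let $\Sigma\subset\R$ be a finite set with gaps at most $\varepsilon$ and diameter at least $1/\varepsilon$. If $g\in L_2([\min\Sigma,\max\Sigma+\ell])$ and $g_s\in V$ for all $s\in\Sigma$, then $g$ equals an exponential polynomial almost everywhere.
\end{lemma}

\begin{Proof}
We begin by comparing neighboring translates. The subspaces $\{v\in V:v=0\text{ a.e.\ on }[\delta,\ell-\delta]\}$ decrease as $\delta\downarrow0$ and have trivial intersection. One of them is therefore trivial, and for this $\delta\in(0,\ell/2)$ there is an $A\ge1$ with
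\[
\|v\|\le A\|v\|_{L_2([\delta,\ell-\delta])},\qquad v\in V.
\]
Consequently, $\|g_s\|\le A\|g_{s'}\|$ whenever $g_s\in V$ and $|s-s'|\le\delta$. If $\Sigma$ has gaps at most $\delta/2$, any two of its points can be joined by steps in $\Sigma$ of length at most $\delta$, all but the last of which have length at least $\delta/2$. Thus, if $g_s\in V$ for all $s\in\Sigma$, then
\begin{equation}\label{compare}
\|g_s\|\le A^{1+2|s-s'|/\delta}\|g_{s'}\|,\qquad s,s'\in\Sigma.
\end{equation}

Next, let $\cE$ be the space of all locally square integrable $g$ on $\R$ with $g_s\in V$ for every real $s$. By \eqref{compare}, the map $g\mapsto g_0$ is injective on $\cE$. So $\cE$ is finite dimensional, and it is translation invariant. Such a space consists of exponential polynomials \cite{En}. To see this, note that the translations act on $\cE$ as a continuous one-parameter matrix group. For $g\in\cE$ and a basis $(f_j)$, we thus have $g(\cdot+s)=\sum_ja_j(s)f_j$ with exponential polynomials $a_j$. By Fubini's theorem, there is a $z$ such that $g(z+s)=\sum_ja_j(s)f_j(z)$ for almost every $s$. We write $\cE_0:=\{g_0:g\in\cE\}\subset V$.

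Suppose now that the lemma fails, and let $(g^k,\Sigma_k)$ be a counterexample for $\varepsilon=1/k$, where $k\ge2/\delta$. Translate it so that a point of $\Sigma_k$ nearest to the midpoint of its convex hull is $0$. Then every real $s$ is the limit of a sequence $s_k\in\Sigma_k$. Subtracting an element of $\cE$ from $g^k$ gives another counterexample, so we may assume that $g^k_0\perp\cE_0$. Since $g^k\ne0$ and the intervals $s+I$, $s\in\Sigma_k$, cover its domain, \eqref{compare} shows that $g_0^k\ne0$. We normalize so that $\|g_0^k\|=1$.

If $s_k\in\Sigma_k$ and $s_k\to s$, then $g^k_{s_k}$ is bounded in $V$ by \eqref{compare}. Choose one such sequence for each $s\in(\ell/2)\Z$, and pass to a diagonal subsequence along which all the corresponding $g^k_{s_k}$ converge. Because translation is continuous in $L_2$, the $g^k$ then converge in $L_2$ on the compact subintervals of each $(s,s+\ell)$, $s\in(\ell/2)\Z$. These open intervals cover $\R$, so $g^k\to g$ locally in $L_2$ for some $g$ defined on $\R$.

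For an arbitrary real $s$ and $s_k\in\Sigma_k$ with $s_k\to s$, we now have $g^k_{s_k}\to g_s$, and hence $g_s\in V$. Thus $g\in\cE$. But $\|g_0\|=1$ and $g_0\perp\cE_0$, which is a contradiction.
\end{Proof}

\subsection{Gaps between sums of powers}

The translates available to us come from the sets
\[
\Xi_n:=\Big\{\sum_{i=0}^{n-1}r_i\beta^i:\ r_i\in\{0,\dots,M\}\Big\},\qquad\xi_n:=\max\Xi_n,
\]
where $M$ is a positive integer. We say that $(\beta,M)$ has {\it vanishing gaps} if for every $\varepsilon>0$ there is a $B$ such that, for all large $n$, each point of $[B,\xi_n-B]$ is within $\varepsilon$ of $\Xi_n$.

The following lemma splits the digits into a part used for fine adjustment and a part used for coarse adjustment. This method comes from \cite{EK}, see also \cite{AK}.

\begin{lemma}\label{L:split}
Suppose that there is a periodic sequence $m_i\in\{0,\dots,M\}$, $i\ge0$, such that

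\smallskip\noindent
{\rm (i)} the finite sums $\sum_ie_i\beta^i$ with integers $|e_i|\le m_i$ take arbitrarily small positive values;

\smallskip\noindent
{\rm (ii)} $\beta^j\le2+\sum_{i<j}(M-m_i)\beta^i$ for all $j\ge0$.

\smallskip\noindent
Then $(\beta,M)$ has vanishing gaps.
\end{lemma}

\begin{Proof}
Let $p$ be the period and fix $\varepsilon>0$. If $d$ is a sum as in (i), then so is $\beta^{pj}d$, and it involves only indices $i\ge pj$. Starting from a sufficiently small $d>0$, we obtain a sum with value in $(\varepsilon\beta^{-p},\varepsilon]$ whose indices are as large as we wish. Hence there are sums $d_1,\dots,d_k\in(0,\varepsilon]$ as in (i), with disjoint sets of indices and with $d_1+\dots+d_k\ge2$. Let all their indices be less than $i_0$, and put $B:=\sum_{i<i_0}m_i\beta^i$.

Write $d_j=d_j^+-d_j^-$ by separating the positive and negative coefficients, and let $b:=\sum_jd_j^-\in[0,B]$. Each of the numbers
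\begin{equation}\label{fine}
b+d_1+\dots+d_j=\sum_{l\le j}d_l^++\sum_{l>j}d_l^-,\qquad0\le j\le k,
\end{equation}
has the form $\sum_{i<i_0}r_i\beta^i$ with $0\le r_i\le m_i$. Every point of $[b,b+2]$ is within $\varepsilon$ of one of them.

For $n\ge i_0$, consider next the sums $\sum_{i<n}r_i\beta^i$ with $0\le r_i\le M-m_i$ for $i<i_0$ and $0\le r_i\le M$ for $i\ge i_0$. They run from $0$ to $\xi_n-B$, with gaps at most $2$ by (ii) and Remark \ref{R:gaps}. Adding one of them to a number \eqref{fine} gives an element of $\Xi_n$. So each point of $[b,\xi_n-B+b]\supset[B,\xi_n-B]$ is within $\varepsilon$ of $\Xi_n$.
\end{Proof}

\begin{prop}\label{P:gaps}
The pair $(\beta,M)$ has vanishing gaps in each of the following cases:

\smallskip\noindent
{\rm (a)} $M=2N$, $1<\beta<N+1$, and $\beta$ is not a Pisot number;

\smallskip\noindent
{\rm (b)} $M=1$ and $1<\beta<\beta_*$.
\end{prop}

Part (a) is a direct consequence of \cite{EK,Fe}. Part (b) is essentially known when $\beta\le2^{1/3}$ \cite{AK} and when $\beta^2$ is not a Pisot number \cite{Fe}. We have not found the remaining case in the literature, and it is needed for the sharp threshold.

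\medskip
\begin{Proof}
For (a), take $m_i=N$. Condition (i) of Lemma \ref{L:split} follows from Feng's theorem, and (ii) follows from $\beta^j=1+(\beta-1)\sum_{i<j}\beta^i$.

For (b), let $\theta:=\beta^2<2$. We first note that (ii) holds for every sequence $m_i\in\{0,1\}$ without two consecutive ones. Indeed, among the powers $\beta^j$ with $m_j=0$, the first is at most $2$ and each later one is at most twice its predecessor. By induction, (ii) holds for these $j$. If $m_j=1$, the inequality for $j$ follows from that for $j+1$. It remains to find such a sequence which is periodic and satisfies (i).

If $\theta$ is not a Pisot number, take $m_i=1$ for even $i$ and $m_i=0$ for odd $i$, and apply Feng's theorem to $\theta$.

Suppose that $\theta$ is a Pisot number. Then $\beta\notin\Q(\theta)$. Otherwise $\Q(\beta)=\Q(\theta)$, and each embedding $\sigma$ of this field other than the identity would satisfy $|\sigma(\beta)|^2=|\sigma(\theta)|<1$. The algebraic integer $\beta$ would then be a Pisot number below $\beta_*$, contrary to Siegel's theorem.

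Let $Z_k$ be the set of subset sums of $1,\theta,\dots,\theta^{k-1}$. Its gaps are at most $1$ by Remark \ref{R:gaps}, so $\#Z_k\ge(\theta^k-1)/(\theta-1)$. By Lemma \ref{L:pisot}, applied to $Y(\theta,\{-1,0,1\})$, its gaps are at least some $\kappa>0$ independent of $k$. The assumption $\beta<\beta_*$ says precisely that $\beta(\theta-1)<1$. We can therefore fix $k$ so large that, with $p:=2k+1$,
\begin{equation}\label{choicek}
\#Z_k>\beta\theta^k=\beta^p\qquad\text{and}\qquad\frac{\theta^k}{(\theta-1)(\theta^p-1)}<\kappa.
\end{equation}
Let $m_i=1$ if $i$ is congruent modulo $p$ to one of $0,2,\dots,2k-2$, and let $m_i=0$ otherwise. There are no two consecutive ones. The sums $\sum_{i<pn}r_i\beta^i$ with $0\le r_i\le m_i$ are the numbers
\begin{equation}\label{blocks}
\sum_{j=0}^{n-1}z_j\beta^{pj},\qquad z_j\in Z_k.
\end{equation}
We claim that different choices of $(z_j)$ give different numbers. Suppose that $\sum_j(z_j-z_j')\beta^{pj}=0$. Since $p$ is odd, the terms with even $j$ lie in $\Q(\theta)$ and those with odd $j$ lie in $\beta\Q(\theta)$. The two groups must vanish separately. Up to a factor $\beta^p$, each group is a polynomial in $\theta^p$ whose nonzero coefficients have modulus between $\kappa$ and $\theta^k/(\theta-1)$. By \eqref{choicek}, a highest nonzero term would exceed all the lower terms combined. Hence $z_j=z_j'$ for all $j$.

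There are thus $(\#Z_k)^n$ distinct numbers \eqref{blocks} in $[0,\beta^{pn}/(\beta-1)]$. Since $\#Z_k>\beta^p$, their smallest gap tends to zero as $n\to\infty$. This proves (i).
\end{Proof}

\subsection{Proof of Theorems \ref{T:main} and \ref{T:long}}

We now put the last two subsections together.

\begin{prop}\label{P:rigid}
Suppose that $\{0,\dots,M\}\subset\cR\subset[0,M]$ and that $(\beta,M)$ has vanishing gaps. Then every Bellman closed family for $(\gamma,\cR)$ is a moment family.
\end{prop}

\begin{Proof}
Here $I=[0,\ell]$ with $\ell=M/(1-\gamma)$. We regard $V$ as a subspace of $L_2(I)$. By Lemma \ref{L:inv}, it is invariant under composition with
\[
S_{r_{n-1}}\circ\dots\circ S_{r_0}(z)=\gamma^n\Big(z+\beta\sum_{i<n}r_i\beta^i\Big),\qquad r_i\in\{0,\dots,M\}.
\]
Fix $h\in V$ and let $g(z):=h(\gamma^nz)$. The domain of $g$ is $[0,\beta^n\ell]=[0,\beta\xi_n+\ell]$, and $g_s\in V$ for every $s\in\beta\Xi_n$.

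Let $\varepsilon$ be given by Lemma \ref{L:window}, and use vanishing gaps with $\varepsilon/(2\beta)$. For all large $n$, we obtain a set $\Sigma\subset\beta\Xi_n$ with gaps at most $\varepsilon$ such that $\min\Sigma\le B'$ and $\max\Sigma\ge\beta\xi_n-B'$, where $B'$ does not depend on $n$. For large $n$, its diameter exceeds $1/\varepsilon$. Lemma \ref{L:window} then shows that $h$ equals an exponential polynomial almost everywhere on $[\gamma^nB',\ell-\gamma^nB']$. By analyticity, this exponential polynomial is the same for all large $n$, and so it equals $h$ almost everywhere on $I$.

We may therefore identify $V$ with a finite dimensional space of exponential polynomials on $\R$, invariant under composition with $S_0$ and $S_1$. The set of frequencies that occur in $V$ is finite and is closed under multiplication by $\gamma$. Hence it is $\{0\}$, and $V$ consists of polynomials.

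The map $h\mapsto h\circ S_0$ is injective on polynomials, so it maps $V$ onto $V$. Since $h\circ S_1=h(\cdot+1)\circ S_0$, it follows that $h(\cdot+1)\in V$ for all $h\in V$. The difference $h(\cdot+1)-h$ lowers the degree of a nonconstant polynomial by exactly one. Thus $V$ contains a polynomial of every degree up to its maximal degree.
\end{Proof}

\noindent{\bf Proof of Theorem \ref{T:main}:}
Suppose that $\gamma>1/(N+1)$ and that $\beta$ is not a Pisot number. Shift the rewards to $\{0,\dots,2N\}$ and apply Propositions \ref{P:gaps}(a) and \ref{P:rigid}.

If $\beta$ is a Pisot number, Proposition \ref{P:exist} with $t=0$ gives a closed family containing $(-z)_+$, which is not a moment family. If $\gamma\le1/(N+1)$, then $|\gamma z|\le1$ on $I$. Hence $|r+\gamma z|$ is affine on $I$ for each integer $r\ne0$, and it equals $\gamma|z|$ for $r=0$. The family $\{z,|z|\}$ is therefore closed.\hfill$\Box$

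\medskip
\noindent{\bf Proof of Theorem \ref{T:long}:}
Normalize so that $\min\cR=0$ and $\max\cR=1$, and apply Propositions \ref{P:gaps}(b) and \ref{P:rigid} with $M=1$. The last assertion follows from Proposition \ref{P:exist} with a rational $t$ in the interior of $I$.\hfill$\Box$

\section{Approximation of return distributions}\label{S:nn}

In this section, we prove Theorem \ref{T:nn}. We assume that $I=[0,\ell]$ and define
\begin{equation}\label{recursion}
F_0(x,t):=\frac{t_+-(t-\ell)_+}{\ell},\qquad F_{k+1}(x,t):=\min_a\sum_{r,x'}P(r,x'|x,a)\,F_k(x',\beta(t-r)).
\end{equation}
Each $F_k(x,\cdot)$ is continuous, piecewise linear and nondecreasing. It equals $0$ for $t\le0$ and $1$ for $t\ge\ell$. By backward induction,
\[
F_n(x,t)=\min_\pi\ \Prob\nolimits_x^\pi\Big(\sum_{j<n}\gamma^jR_j+\gamma^nU\le t\Big),
\]
where $U$ is uniform on $I$ and independent of the trajectory. The random variable in this formula differs from $G$ by at most $\ell\gamma^n$, which proves \eqref{sandwich}. The $L_1$ bound follows by integrating $F(x,t+\ell\gamma^n)-F(x,t-\ell\gamma^n)$.

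It remains to show that $F_n(x,\cdot)$, which may have exponentially many pieces, is exactly the output of a small network. For $\beta=2$, integer rewards, one state and one action, \eqref{recursion} is a refinement operator. Daubechies et al.\ \cite{D} proved the corresponding statement for the iterates of such operators on compactly supported piecewise linear functions. We use two techniques from their proof. They implement the cascade algorithm of \cite{DL} by exact products with binary variables, and they remove the errors of digit extraction by combining copies that fail on different sets. Here the dilation need not be an integer and the operator is nonlinear.

\subsection{A cascade algorithm}

Let $J:=[-1,\ell+1]$, and let $D$ be the set of integers $\lfloor u\rfloor$ with $-\beta\le u\le\beta(\ell+1)+1$. Given an offset $c\in[0,1]$ and a point $t\in I$, define digits and remainders by
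\begin{equation}\label{digits}
t_0:=t,\qquad d_j:=\lfloor\beta t_{j-1}+c\rfloor,\qquad t_j:=\beta t_{j-1}-d_j,\qquad j\ge1.
\end{equation}
Then $t_j\in J$ and $d_j\in D$. By Lemma \ref{L:pisot}, the set
\[
Y:=Y(\beta,D-\beta\cR)\cap[-\ell-1,\ell+1]
\]
is finite, and it contains $0$. We consider the vectors
\[
{\bf F}_k(s):=\big(F_k(x,s+y)\big)_{x\in\cX,\,y\in Y}\in[0,1]^{\cX\times Y}.
\]
For $d\in D$, define a map $\Phi_d$ of this cube into itself by
\[
\Phi_d(v)_{x,y}:=\min_a\sum_{r,x'}P(r,x'|x,a)\,v_{x',\,\beta y+d-\beta r}.
\]
An index $y'=\beta y+d-\beta r$ that is not in $Y$ satisfies $y'<-\ell-1$ or $y'>\ell+1$. We read $v_{x',y'}$ as $0$ in the first case and as $1$ in the second. These are the values of $F_k(x',s'+y')$ for all $s'\in J$.

If $s':=\beta s-d\in J$, then $\beta(s+y-r)=s'+y'$, and \eqref{recursion} gives ${\bf F}_{k+1}(s)=\Phi_d({\bf F}_k(s'))$. Therefore, for every offset $c$,
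\begin{equation}\label{cascade}
{\bf F}_n(t)=\Phi_{d_1}\circ\dots\circ\Phi_{d_n}\big({\bf F}_0(t_n)\big),\qquad t\in I.
\end{equation}
The number $F_n(x,t)$ is the coordinate $(x,0)$ of this vector.

\subsection{A network for one offset}

Let
\[
\Gamma(c):=\Big\{\sum_{i=1}^je_i\gamma^i-c\gamma^j:\ 1\le j\le n,\ e_1,\dots,e_j\in D\Big\}.
\]

\begin{lemma}\label{L:net}
For $c\in[0,1]$ and $0<\delta<1$, there is a ReLU network of width at most $C$ and depth at most $Cn$ which outputs $F_n(x,t)$ for all $t\in I$ with $\dist(t,\Gamma(c))\ge\delta$. Here $C$ depends only on $\gamma$, $\cR$ and the numbers of states and actions.
\end{lemma}

\begin{Proof}
A layer can carry a value forward by $u=u_+-(-u)_+$, and it can form $\min\{u,v\}=u-(u-v)_+$. Hence ${\bf F}_0$, the $\Phi_d$ and the other maps below are networks of bounded size.

Let $d_*:=\min D$ and $b:=2\,\#D$. The function
\[
q(u):=d_*+\frac1\delta\sum_{k\in D,\ k>d_*}\big((u-k+\delta)_+-(u-k)_+\big)
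\]
equals $\lfloor u\rfloor$ on $[-\beta,\beta(\ell+1)+1]$, except possibly on the intervals $(k-\delta,k)$, $k\in D$. We have $\beta t_{j-1}=\beta^j(t-\sum_{i<j}d_i\gamma^i)$. Thus, if $\beta t_{j-1}+c$ lies in one of these intervals for some $j\le n$, then $\dist(t,\Gamma(c))<\delta$. For the points $t$ in the lemma, we may therefore replace the floor function in \eqref{digits} by $q$.

Formula \eqref{cascade} needs the digits in reverse order, so we store them in a real number that acts as a stack, as in \cite{SS}. Starting from $(s,w)=(t,0)$, apply $n$ times the map
\[
(s,w)\mapsto\Big(\beta s-d,\ \frac{w+2(d-d_*)}{b}\Big),\qquad d:=q(\beta s+c).
\]
The second coordinate stays in $[0,1]$, and the first ends at $t_n$. We then compute $v:={\bf F}_0(t_n)$.

The last stored digit is the unique $d$ for which $bw\in K_d:=2(d-d_*)+[0,1]$. The intervals $K_d$ are at distance at least one from each other. Hence $\chi_d(w):=(1-\dist(bw,K_d))_+$ is $1$ for that digit and $0$ for all others. Moreover, $(u+\chi-1)_+=\chi u$ when $u\in[0,1]$ and $\chi\in\{0,1\}$. It follows that the map
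\[
(v,w)\mapsto\Big(\sum_{d\in D}\big(\Phi_d(v)+\chi_d(w)-1\big)_+,\ \ bw-2\sum_{d\in D}(d-d_*)\chi_d(w)\Big),
\]
with the first entry read coordinatewise, removes the last digit $d$ from the stack and applies $\Phi_d$ to $v$. After $n$ applications, $v={\bf F}_n(t)$ by \eqref{cascade}. In all, we have composed $2n+1$ networks of bounded size.
\end{Proof}

\subsection{Proof of Theorem \ref{T:nn}}

The points of $\Gamma(c)$ are given by at most $\nu:=n(\#D)^n$ affine functions of $c$, each with slope of modulus at least $\gamma^n$. Let $\delta:=\gamma^n/(9\nu^2)$. Given at most $2\nu$ real numbers, the set of $c$ for which $\Gamma(c)$ comes within $2\delta$ of one of them has measure at most $2\nu\cdot\nu\cdot4\delta\beta^n<1$. We can therefore choose $c_1,c_2,c_3\in[0,1]$ in turn so that the $\delta$-neighborhoods of $\Gamma(c_1),\Gamma(c_2),\Gamma(c_3)$ are pairwise disjoint.

Run the three networks of Lemma \ref{L:net} in parallel on the input $t_+-(t-\ell)_+\in I$. At every $t\in\R$, at least two of them output $F_n(x,t)$. So does the median of the three outputs, a device also used in \cite{LSYZ}. The median is the sum minus the maximum and the minimum, and it costs a bounded number of layers. This completes the proof.\hfill$\Box$

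\section{Relation to other representations and to complexity}\label{S:rel}

\subsection{Categorical and quantile representations}

Categorical \cite{BDM} and quantile \cite{DRBM} algorithms represent a return distribution by $m$ atoms. Consider $\gamma=1/2$ and independent rewards $-1,0,1$ with probabilities $1/4,1/2,1/4$. The return is the difference of two independent uniform variables on $[0,2]$, so its density is at most $1/2$. Its mass within distance $u$ of $m$ given points is at most $mu$. Every law with $m$ atoms is therefore at Wasserstein distance at least $\int_0^{1/m}(1-mu)\,du=1/(2m)$. Thus these representations can need $1/(2\varepsilon)$ atoms in a setting where Theorem \ref{T:nn} always gives $O(\log(1/\varepsilon))$ parameters.

The logarithmic order is optimal. In the same example, the distribution function is quadratic on $[-2,0]$, so an $L_1$ approximation to accuracy $\varepsilon$ needs at least $c\varepsilon^{-1/2}$ linear pieces. A univariate ReLU network with $k$ neurons has at most $2^k$ pieces.

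Formula \eqref{cascade} also evaluates $F_n(x,t)$ with $O(n)$ arithmetic operations and comparisons. By \eqref{sandwich} and bisection, the optimal value at risk $\sup\{t:F(x,t)<\alpha\}$, $0<\alpha<1$, is found to accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ operations.

\subsection{The role of the arithmetic assumptions}

Call a distribution function {\it compressible} if, as $\varepsilon\to0$, it is approximated to accuracy $\varepsilon$ in $L_1(\R)$ by ReLU networks with rational weights whose descriptions have $(\log(1/\varepsilon))^{O(1)}$ bits.

The functions in Theorem \ref{T:nn} are compressible. The networks constructed there have bounded width, depth $O(n)$ and weights of size $2^{O(n)}$. Rounding the weights to $O(n^2)$ bits therefore changes the output by at most $\gamma^n$ on a fixed neighborhood of $I$. Taking a minimum and a maximum with two fixed ramps makes the output exactly $0$ or $1$ outside this neighborhood.

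\begin{theorem}\label{T:hard}
Assume that ${\rm NP}\not\subseteq{\rm P/poly}$. For every $0<\gamma<1$, there is an MRP with finitely many states and rewards whose return distribution function is not compressible. For a dense set of $\gamma\in(0,1)$, the rewards can be taken to be integers.
\end{theorem}

\begin{Proof}
We reduce from the following NP-complete problem \cite{Sc}. Given a collection of three-element subsets of $\{1,\dots,m\}$, called clauses, decide whether some assignment in $\{0,1\}^m$ has exactly one $1$ in each clause. By padding, we assume that $m\in\{4,16,256,\dots\}$, where each term is the square of the previous one. As in hardness results with preprocessing \cite{BN}, one fixed object will serve all instances, and the instance will enter only through the threshold.

\smallskip\noindent{\it The process.}
For each such $m$, put $K:=m^5$, list all three-element subsets of $\{1,\dots,m\}$ as $T_1,T_2,\dots$, and define
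\[
p_l:=3lmK,\qquad\Pi_m:=\bigcup_l\{p_l-iK:\ i\in T_l\}\subset[2m^6,m^9/2],\qquad\Pi:=\bigcup_m\Pi_m.
\]
Fix $m$. The earlier sets $\Pi_{m'}$ lie in $[1,K)$, and the later ones consist of positive multiples of $m^{10}$. The triples that make up $\Pi_m$ are more than $mK$ apart from each other and from the rest of $\Pi$. It follows that
\begin{equation}\label{sparse}
\#\{1\le i\le m:\ j-iK\in\Pi\}\le3\quad(j\in\Z),\qquad\{1\le i\le m:\ p_l-iK\in\Pi\}=T_l.
\end{equation}
Choose $k\ge2$ with $\lambda:=\gamma^k\le1/100$, and let $\rho=\rho(\lambda):=\sum_{p\in\Pi}\lambda^p$. Let $(e_j,b_j)$, $j\ge0$, be independent and uniform on the set of $13$ pairs
\[
\{(0,0)\}\ \cup\ \big(\{7,\dots,10\}\times\{0\}\big)\ \cup\ \big(\{17,\dots,20\}\times\{0,1\}\big).
\]
The MRP is a cycle of $k$ states. It pays $e_j+\rho b_j$ at time $jk$ and zero at other times. Its return is
\begin{equation}\label{hardG}
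G=\sum_{j\ge0}\lambda^j(e_j+\rho b_j)=\sum_{j\ge0}\lambda^j(e_j+c_j),\qquad c_j:=\sum_{p\in\Pi,\ p\le j}b_{j-p}.
\end{equation}
We denote its distribution function by $F$.

\smallskip\noindent{\it The threshold.}
Given an instance, put $n:=m^9$. For $0\le j\le n$, let $\tau_j=20$ if $j\in\{K,2K,\dots,mK\}$, let $\tau_j=1$ if $j=p_l$ and $T_l$ is a clause, and let $\tau_j=10$ otherwise. Set $\tau_j=0$ for $j>n$ and $\tau:=\sum_j\tau_j\lambda^j$. We say that the index $j$ {\it matches} if $e_j+c_j=\tau_j$.

We claim that, as long as all indices up to $j\le n$ match, $b_j$ can be nonzero only if $j\in\{K,\dots,mK\}$. Indeed, if this holds before $j$, then $0\le c_j\le3$ by \eqref{sparse}. A match at $j$ forces $e_j\in[\tau_j-3,\tau_j]$, and so $b_j=0$ unless $\tau_j=20$. For a clause $T_l$, a match at $p_l$ also forces $e_{p_l}=0$, and hence $\sum_{i\in T_l}b_{iK}=c_{p_l}=1$. Conversely, any satisfying assignment $(b_{iK})$ extends to an outcome in which $0,\dots,n$ all match: take the other $b_j$ to be zero and $e_j=\tau_j-c_j$. The probability $\mu$ that $0,\dots,n$ all match is therefore zero for an unsatisfiable instance and at least $13^{-n-1}$ for a satisfiable one.

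Suppose that all indices before some $j\le n$ match. Then $c_{j+s}\le3+s$ for $s\ge1$, so the terms of $G-\tau$ with index greater than $j$ have total modulus at most
\[
\lambda^j\sum_{s\ge1}(23+s)\lambda^s<\lambda^j/4.
\]
Thus $|G-\tau|<\lambda^n/4$ if $0,\dots,n$ all match. Otherwise, the first mismatch gives $|G-\tau|>3\lambda^n/4$. Consequently,
\[
F(\tau+u)-F(\tau-u)=\mu,\qquad\lambda^n/4\le u\le3\lambda^n/4.
\]

\smallskip\noindent{\it The reduction.}
Suppose that $F$ is compressible, and let $\hat F$ be a network of accuracy $\varepsilon:=\lambda^n13^{-n-1}/100$. Its description has length polynomial in $m$. For $u$ uniform on $[\lambda^n/4,3\lambda^n/4]$, the expectation of $|\hat F(\tau+u)-\hat F(\tau-u)-\mu|$ is at most $13^{-n-1}/50$. With probability at least $0.9$, this error is less than $13^{-n-1}/4$.

The Lipschitz constant of $\hat F$ is at most $2^{{\rm poly}(m)}$, so it suffices to know $\lambda$, $\tau$ and $u$ to polynomially many bits. Taking $\hat F$ and these bits of $\lambda$ as advice, we decide the instance in randomized polynomial time. Since ${\rm BPP/poly}={\rm P/poly}$, this gives ${\rm NP}\subseteq{\rm P/poly}$.

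\smallskip\noindent{\it Integer rewards.}
Let $[a/b,a/b+\delta]\subset(0,1)$, with positive integers $a,b$ and $\delta>0$. Choose $k\ge2$ with $(a/b+\delta)^k\le\min\{1/100,\delta/2\}$. On this interval, $\gamma\mapsto\rho(\gamma^k)$ is continuous with values in $[0,\delta]$. By the intermediate value theorem, the interval contains a $\gamma$ with $b\gamma-a=\rho(\gamma^k)$. For this $\gamma$, let the process remember $b_j$ for one step, pay $e_j-ab_j$ at time $jk$, and pay $b\,b_j$ at time $jk+1$. Its rewards are integers and its return is again \eqref{hardG}.
\end{Proof}

Two questions remain. Theorems \ref{T:nn} and \ref{T:hard} do not decide compressibility for integer rewards at a given rational discount factor such as $0.9$. For $\gamma\le1/\beta_*$, our classification of closed families is complete only for the sets $\{-N,\dots,N\}$ and their affine images.

\end{document}
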